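# Inference for Batched Adaptive Experiments with Unobserved Variances: Adaptivity Costs $\log T$ Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batched ordinary least squares (BOLS) standardizes each batch of an adaptive experiment by its own standard error. With batch-level shocks or fluctuating treatment effects, this standard error cannot be estimated within the batch. The usual remedy, a $t$-test on the $T$ batch estimates, is invalid under adaptivity. This note determines the cost of restoring validity. We construct a statistic that is exactly standard normal for every $T$, every assignment algorithm and every variance process, provided the batch errors are conditionally symmetric. With normal errors, its confidence interval is asymptotically never longer than the invalid Student interval. When variances are in fact equal, it loses the equivalent of $(1+o(1))\log T$ batches relative to an oracle that knows them. We prove that no valid test loses less. Without adaptivity, the loss is bounded.

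## 1. Introduction

Batched adaptive experiments are now a regular tool in economics and political science (Kasy and Sautmann, 2021; Offer-Westort et al., 2021). After each batch, assignment shifts toward the arms that have done well. The precision of a batch then depends on earlier estimation errors, and conventional statistics can lose their normal limit. Zhang et al. (2020) restore it with BOLS. Kemper and Rostam-Afschar (2025) allow for heteroskedasticity by dividing each batch estimate by its own standard error before adding up.

This requires every batch to reveal its variance. It does not do so if its participants share shocks, or if the treatment effect fluctuates between batches. In the second case, the BOLS interval covers a random weighted average of batch effects instead of a fixed parameter (Kemper and Rostam-Afschar, 2025, Remark 4).

Without adaptivity there is a simple solution. Student's test applied to independent normal estimates is valid under arbitrary unequal variances, at two-sided levels up to $0.083$ (Bakirov and Székely, 2006; Ibragimov and Müller, 2010). At equal variances it loses only a bounded number of observations relative to the $z$-test (Hodges and Lehmann, 1970). However, variances that respond to past outcomes inflate its size (Proschan and Hunsberger, 1995; Peng and Zhou, 2020). They also break the joint sign symmetry on which the randomization test of Canay et al. (2017) rests.

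This note shows what can replace Student's test and at what cost. We propose a *recursive BOLS statistic* that is exactly normal under any feedback from outcomes to variances (Theorem 1). Its interval is asymptotically no longer than Student's along any bounded variance path (Theorem 2). The main result is that its loss at equal variances is $\log T$ batches, and that this is optimal among all valid tests, including the constant (Theorem 3).

Existing optimality theory for adaptive experiments treats variances as known or consistently estimable (Hirano and Porter, 2023; Chen and Andrews, 2023), or assumes a stable design (Shen et al., 2026). See Bibaut and Kallus (2025) for a survey. Sign tests are exact under feedback (Campbell and Dufour, 1995), but at the normal distribution they lose a fraction $1-2/\pi$ of the sample.

Our construction draws on recursive combination tests (Brannath et al., 2002), variance spending (Fisher, 1998; Hadad et al., 2021), martingales with odd increments for testing symmetry (Ramdas et al., 2020), and betting with a known horizon (Voráček and Orabona, 2025). Logarithmic losses from spending a budget online are known in knapsack problems (Lueker, 1998). To our knowledge, neither the order nor the constant of the cost in Theorem 3 was known.

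## 2. Treatment Effects in Adaptive Experiments

### 2.1 Target

The target is a fixed effect $\Delta$, either common to all batches or the center around which batch effects fluctuate. Inference uses only the batch estimates $\hat\Delta_1,\dots,\hat\Delta_T$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z_p=\Phi^{-1}(p)$. Logarithms are natural.

### 2.2 Setting and outcomes

Let $H_t$ be the history through batch $t$. Let $\mathcal G_t$, with $H_{t-1}\subset\mathcal G_t\subset H_t$, contain everything determined before the outcomes of batch $t$, including its assignments. The analyst need not observe all of $\mathcal G_t$. The estimate $\hat\Delta_t$ is $H_t$-measurable, and its error is

$$X_t=\hat\Delta_t-\Delta .$$

In the leading example, $\hat\Delta_t$ is the difference in arm means and the batch effect is $\Delta_t=\Delta+\eta_t$. If the shock $\eta_t$ has conditional variance $\tau_t^2$ and is independent of the sampling error, then

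$$\operatorname{Var}(X_t\mid\mathcal G_t)=\tau_t^2+\frac{\sigma_{1,t}^2}{N_{1,t}}+\frac{\sigma_{0,t}^2}{N_{0,t}}, \tag{1}$$

where $N_{a,t}$ and $\sigma^2_{a,t}$ are the count and outcome variance in arm $a$. Within-batch standard errors miss the first term.

### 2.3 Treatment assignment and variances

The assignment algorithm is unrestricted. We use one assumption for exactness and a stronger one for efficiency.

**Assumption 1 (Conditional Symmetry).** Given $\mathcal G_t$, the errors $X_t$ and $-X_t$ have the same distribution.

**Assumption 2 (Conditional Normality).** Given $\mathcal G_t$, $X_t\sim\mathcal N(0,v_t)$. The variance $v_t$ is $\mathcal G_t$-measurable, unobserved, and lies in a fixed interval $[\underline v,\bar v]$ with $0<\underline v<\bar v<\infty$.

In asymptotic statements the experiment may change with $T$.

## 3. Inference

### 3.1 The Student and the recursive BOLS test statistics

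One could keep Student's statistic and raise its critical value. This is expensive.

**Proposition 1 (Failure of Student's Test).** *For every $\epsilon\in(0,2)$ there are experiments with centered, conditionally normal errors and unrestricted predictable variances in which Student's statistic of $X_1,\dots,X_T$ exceeds $\sqrt{(2-\epsilon)\log T}$ with probability tending to one.*

A critical value that is valid for all variance processes would therefore *multiply* the required number of batches by a factor of order $\log T$.

We change the way batches are combined instead. Let

$$F(y,a)=\int_{-\infty}^y 2\varphi(u)\,\Phi\big(\sqrt{\pi/2}\;a u\big)\,du$$

be the skew-normal distribution function (Azzalini, 1985). Differentiating in $a$ gives

$$F(y,a)=\Phi(y)-\varphi(y)\int_0^a\frac{e^{-\pi u^2y^2/4}}{1+\pi u^2/2}\,du. \tag{2}$$

Define $\Psi(x,a)$ by $F(\Psi(x,a),a)=\Phi(x)$. It is increasing in both arguments. Given scores $a_1,\dots,a_T$ and one independent draw $N\sim\mathcal N(0,1)$, compute backward

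$$Z_{T+1}=N,\qquad Z_t=\Psi(Z_{t+1},a_t). \tag{3}$$

For the scores, let $T\ge4$, $g=\lceil 1+\log\log T\rceil$ and $b=\lfloor T/g\rfloor$. For $t\ge2$, starting from $\hat s_1=0$, set

$$e_t=\sqrt{\tfrac{t-1}{t}}\Big(\hat\Delta_t-\tfrac1{t-1}\sum_{s<t}\hat\Delta_s\Big),\qquad \hat s_t^2=\hat s_{t-1}^2+\frac{e_t^2-\hat s_{t-1}^2}{\min(t-1,b)}. \tag{4}$$

Thus $\hat s_t^2$ is the sample variance of the batch estimates up to $t=b+1$, and an exponential moving average afterward. Put $w_t=0$ for $t\le g$ and $w_t=1/\hat s_{\min(t-1,T-b)}$ for $t>g$, with the convention $1/0=0$.

Let $r_t=T-t+1$ be the number of remaining batches. For a null value $\delta$, use

$$a_t=\frac{w_t(\hat\Delta_t-\delta)}{\sqrt{r_t}}. \tag{5}$$

The *recursive BOLS statistic* is $Z_{\rm rec}(\delta)=Z_1$. The weights are unchanged if a constant is added to all batch estimates, and the statistic does not depend on the unit of measurement.

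### 3.2 Finite-sample theory

**Theorem 1 (Exact Normality).** *Let $a_t=\psi_t(X_t)$, where $\psi_t$ is an odd nondecreasing function determined by $\mathcal G_t$. This includes (5) at $\delta=\Delta$. Let $D=\sup_y|P(Z_1\le y)-\Phi(y)|$.*

*(i) Under Assumption 1, $Z_t\mid\mathcal G_t\sim\mathcal N(0,1)$ for every $t$. In particular, $D=0$.*

*(ii) In general, $D\le\frac12\sum_tE[\epsilon_t]$, where $\epsilon_t$ is the Kolmogorov distance between the laws of $X_t$ and $-X_t$ given $\mathcal G_t$.*

*(iii) If $E[a_t\mid\mathcal G_t]=0$ for all $t$, then $D\le\frac14\sum_tE|a_t|^3$.*

Appendix A proves Proposition 1 and Theorem 1.

**Intuition of the proof.** An equal mixture of two skew-normal laws with opposite shapes is standard normal. Each step of (3) therefore preserves normality as long as the sign of the score is fair. Its magnitude is irrelevant, so the weights need not estimate anything consistently.

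### 3.3 From the test statistic to confidence intervals

Since $Z_{\rm rec}(\delta)$ is nonincreasing in $\delta$, the set

$$\mathrm{CI}_{1-\alpha}=\{\delta:|Z_{\rm rec}(\delta)|\le z_{1-\alpha/2}\}$$

is an interval. Under Assumption 1 its coverage is exactly $1-\alpha$. Because $\Phi(\Psi(x,a))\to(1+\Phi(x))/2$ as $a\to\infty$, it is bounded once at least $\log_2(2/\alpha)$ weights are positive.

Define the BOLS estimator and standard error with the weights $w_t$:

$$\hat\theta=\frac{\sum_tw_t\hat\Delta_t}{\sum_tw_t},\qquad \hat q_T=\frac{\sqrt T}{\sum_tw_t}.$$

**Theorem 2 (Length of the Interval).** *Under Assumption 2, as $T\to\infty$, the endpoints of $\mathrm{CI}_{1-\alpha}$ are $\hat\theta\pm z_{1-\alpha/2}\,\hat q_T+o_p(T^{-1/2})$, and*

$$\hat q_T\le(1+o_p(1))\,\frac{\sqrt{\sum_tv_t}}{T}. \tag{6}$$

*If also $\sum_t|v_{t+1}-v_t|=O_p(1)$, then $\hat q_T=(1+o_p(1))\sqrt T/\sum_tv_t^{-1/2}$.*

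The proof is in Appendix B. The right side of (6) is asymptotically Student's standard error, so validity costs nothing relative to that interval to first order. The last expression is the standard error of the infeasible BOLS estimator that knows every $v_t$.

### 3.4 The cost of adaptivity

Fix $\alpha\in(0,1)$ and $h>0$, and test $\Delta=0$ against $\Delta>0$. Following Hodges and Lehmann (1970), we measure losses in numbers of observations. Power is evaluated in the textbook case

$$P_{h,\sigma}:\qquad\hat\Delta_1,\dots,\hat\Delta_T\ \text{ i.i.d. }\ \mathcal N\big(h\sigma/\sqrt T,\ \sigma^2\big).$$

Here infeasible BOLS is the most powerful test. After discarding $d$ batches, its power is

$$\beta_T(d)=\Phi\big(h\sqrt{1-d/T}-z_{1-\alpha}\big).$$

Student's test has power $\beta_T(z_{1-\alpha}^2/2+o(1))$. For $\alpha\le0.04$, this bounded loss already buys validity under all nonrandom variances.

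**Theorem 3 (Adaptivity Costs $\log T$ Batches).**

*(i) The test that rejects when $Z_{\rm rec}(0)>z_{1-\alpha}$ has size $\alpha$ under Assumption 1. For every $\sigma>0$, its power under $P_{h,\sigma}$ is*

$$\beta_T\big((1+o(1))\log T\big).$$

*(ii) Let $\phi_T$ be any possibly randomized tests based on $\hat\Delta_1,\dots,\hat\Delta_T$ that have level $\alpha$ in every experiment satisfying Assumption 2 with $\Delta=0$. Let $I\subset(\sqrt{\underline v},\sqrt{\bar v})$ be a closed interval of positive length. Then*

$$\frac1{|I|}\int_IE_{h,\sigma}[\phi_T]\,d\sigma\le\beta_T\big((1-o(1))\log T\big).$$

The proof is in Appendices C and D. Part (ii) imposes no invariance, similarity or functional form. It also holds however close $\underline v$ and $\bar v$ are. Guarding against adaptive variance changes of one percent thus has the same leading cost as guarding against all conditionally symmetric errors.

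**Intuition of the proof.** A valid test must commit to the weight of a batch before seeing later batches, because their variances could respond to its sign. Early on, the scale is known only from $t$ observations, and the resulting error in the weight wastes $1/(2t)$ of a batch. Late in the experiment, random deviations of past squared errors from their mean must be absorbed by the $r_t$ remaining batches, which wastes $1/(2r_t)$. Each series sums to about $\frac12\log T$. For the lower bound we construct a variance rule that forces both losses on every test.

### 3.5 Feasible implementation

Computing $Z_{\rm rec}(\delta)$ takes $T$ evaluations of the skew-normal quantile function.

**Remark 1 (Heterogeneous Treatment Effects).** In example (1), suppose $\eta_t$ is symmetric given $\mathcal G_t$. Suppose also that the sampling error is conditionally independent of $\eta_t$ and satisfies Assumptions 1–3 of Kemper and Rostam-Afschar (2025). As batch sizes grow, the Berry–Esseen theorem gives $E[\epsilon_t]\to0$. By Theorem 1(ii), the interval then covers the fixed parameter $\Delta$ with probability tending to $1-\alpha$ for fixed $T$. The same holds under any within-batch dependence for which a conditional central limit theorem applies.

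**Remark 2 (Many Small Batches).** Suppose the batch estimates are conditionally unbiased but skewed, with $E|w_tX_t|^3$ bounded. After setting the last $k$ scores to zero, Theorem 1(iii) gives $D=O(k^{-1/2})$.

**Remark 3 (Avoiding Randomization).** Set aside the last $k=\lceil\log_2T\rceil$ batches, and replace $\Phi(N)$ by $\sum_{j\le k}2^{-j}\mathbb 1\{\hat\Delta_{T-k+j}>0\}$. Under Assumption 2 with $\Delta=0$, this is an independent uniform variable rounded down, so the test keeps its level. Under $P_{h,\sigma}$ it is stochastically larger, and rounding costs at most $1/T$ in power. A nonrandomized test therefore loses at most $(1+1/\log2+o(1))\log T$ batches.

## 4. Conclusion

Exact inference in batched adaptive experiments does not require estimable batch variances. Conditional symmetry suffices, and with normal errors the resulting interval is asymptotically no longer than Student's. At equal variances, the unavoidable cost of allowing feedback is an additive $\log T$ batches. This constant is asymptotic, and we do not claim that the weights are optimal when variances are unequal.

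## References

Angelopoulos, A. N., M. I. Jordan, and R. J. Tibshirani (2025): "Gradient Equilibrium in Online Learning: Theory and Applications," arXiv:2501.08330.

Azzalini, A. (1985): "A Class of Distributions Which Includes the Normal Ones," *Scandinavian Journal of Statistics*, 12.

Bakirov, N. K., and G. J. Székely (2006): "Student's t-Test for Gaussian Scale Mixtures," *Journal of Mathematical Sciences*, 139.

Bibaut, A., and N. Kallus (2025): "Demystifying Inference after Adaptive Experiments," *Annual Review of Statistics and Its Application*, 12.

Brannath, W., M. Posch, and P. Bauer (2002): "Recursive Combination Tests," *Journal of the American Statistical Association*, 97.

Campbell, B., and J.-M. Dufour (1995): "Exact Nonparametric Orthogonality and Random Walk Tests," *Review of Economics and Statistics*, 77.

Canay, I. A., J. P. Romano, and A. M. Shaikh (2017): "Randomization Tests under an Approximate Symmetry Assumption," *Econometrica*, 85.

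Chen, J., and I. Andrews (2023): "Optimal Conditional Inference in Adaptive Experiments," arXiv:2309.12162.

Fisher, L. D. (1998): "Self-Designing Clinical Trials," *Statistics in Medicine*, 17.

Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager, and S. Athey (2021): "Confidence Intervals for Policy Evaluation in Adaptive Experiments," *PNAS*, 118.

Hirano, K., and J. R. Porter (2023): "Asymptotic Representations for Sequential Decisions, Adaptive Experiments, and Batched Bandits," arXiv:2302.03117.

Hodges, J. L., and E. L. Lehmann (1970): "Deficiency," *Annals of Mathematical Statistics*, 41.

Ibragimov, R., and U. K. Müller (2010): "t-Statistic Based Correlation and Heterogeneity Robust Inference," *Journal of Business & Economic Statistics*, 28.

Kasy, M., and A. Sautmann (2021): "Adaptive Treatment Assignment in Experiments for Policy Choice," *Econometrica*, 89.

Kemper, J., and D. Rostam-Afschar (2025): "Inference for Batched Adaptive Experiments," arXiv:2512.10156.

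Lueker, G. S. (1998): "Average-Case Analysis of Off-Line and On-Line Knapsack Problems," *Journal of Algorithms*, 29.

Offer-Westort, M., A. Coppock, and D. P. Green (2021): "Adaptive Experimental Design: Prospects and Applications in Political Science," *American Journal of Political Science*, 65.

Peng, S., and Q. Zhou (2020): "A Hypothesis-Testing Perspective on the G-Normal Distribution Theory," *Statistics & Probability Letters*, 156.

Proschan, M. A., and S. A. Hunsberger (1995): "Designed Extension of Studies Based on Conditional Power," *Biometrics*, 51.

Ramdas, A., J. Ruf, M. Larsson, and W. Koolen (2020): "Admissible Anytime-Valid Sequential Inference Must Rely on Nonnegative Martingales," arXiv:2009.03167.

Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut (2026): "Efficient Inference after Directionally Stable Adaptive Experiments," arXiv:2602.21478.

Voráček, V., and F. Orabona (2025): "STaR-Bets: Sequential Target-Recalculating Bets for Tighter Confidence Intervals," arXiv:2505.22422.

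Zhang, K. W., L. Janson, and S. A. Murphy (2020): "Inference for Batched Bandits," *Advances in Neural Information Processing Systems*, 33.

## Appendix A. Proofs of Proposition 1 and Theorem 1

Throughout the appendices, $C$ denotes constants that do not depend on $t$ or $T$, and $\|\cdot\|_p$ is the $L^p$ norm.

### A.1 Proposition 1

Divide the batches into blocks of length $k=\lceil\log^2T\rceil$, and put $x=\sqrt{(2-\epsilon)\log T}$. Call a block successful if $\sum X_t/(\sum X_t^2)^{1/2}$, taken over the block, exceeds $x$. Use standard deviation $M^j$ in block $j$ up to and including the first success, and standard deviation one afterward.

The ratio in a block has density proportional to $(1-u^2/k)^{(k-3)/2}$. A block therefore succeeds with probability at least $T^{-1+\epsilon/2+o(1)}$, and some block succeeds with probability tending to one.

For fixed $T$ and $M\to\infty$, the ratio $u$ over all batches converges to that of the first successful block. Student's statistic is $u\sqrt{(T-1)/(T-u^2)}$, which is at least $u$ when $u\ge1$. Taking $M$ large enough for each $T$ proves the claim. ∎

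### A.2 Theorem 1

Put $\mathcal G_{T+1}=H_T$ and $d_t=\sup_y|P(Z_t\le y\mid\mathcal G_t)-\Phi(y)|$, so that $d_{T+1}=0$. The event $\{Z_t\le y\}$ equals $\{\Phi(Z_{t+1})\le F(y,a_t)\}$, and $a_t$ is $\mathcal G_{t+1}$-measurable. Hence

$$d_t\le E[d_{t+1}\mid\mathcal G_t]+\sup_y\big|E[F(y,a_t)-\Phi(y)\mid\mathcal G_t]\big|.$$

By (2), the function $f(x)=F(y,\psi_t(x))-\Phi(y)$ is odd and monotone, with total variation at most one. Its conditional mean is $\frac12E[f(X_t)-f(-X_t)\mid\mathcal G_t]$, which is at most $\epsilon_t/2$ in absolute value. Backward induction gives (i) and (ii).

Part (iii) follows in the same way, because (2) implies

$$|F(y,a)-\Phi(y)+a\varphi(y)|\le\tfrac{\pi}{12}(y^2+2)\varphi(y)|a|^3\le\tfrac14|a|^3. \qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Two lemmas

**Lemma 1.** *We have $\Psi(x,a)=x+a-\frac12a^2x+\varrho(x,a)$, where*

$$|\varrho(x,a)|\le C|a|^3(1+|x|)^5,\qquad|\varrho(x,a)+\varrho(x,-a)|\le Ca^4(1+|x|)^5.$$

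*Proof.* The density of $F(\cdot,a)$ is at most $2\varphi$, and $1-\Phi(|x|+1)\le\frac12(1-\Phi(|x|))$. Thus $|\Psi(x,a)|\le|x|+1$. This gives both bounds when $|a|(1+|x|)\ge1$.

Otherwise, note that $y(a)=\Psi(x,a)$ solves

$$y'=\frac{e^{-\pi a^2y^2/4}}{(1+\pi a^2/2)\,2\Phi(\sqrt{\pi/2}\,ay)},\qquad y(0)=x.$$

The right side is a smooth function of $(a,ay)$, and this pair stays in $[-1,1]^2$. The first four derivatives of $y$ are therefore bounded by $C(1+|x|)^3$. Since $y'(0)=1$ and $y''(0)=-x$, Taylor's theorem gives the result. ∎

**Lemma 2.** *Under Assumption 2, for each $p$ and all large $T$, $\|w_t\|_p$ and $\|\hat s_t\|_p$ are bounded uniformly in $t$. If $v_t\equiv1$, then $\|w_t-1\|_p\le C/\sqrt{\min(t,b)}$ for $t>g$.*

*Proof.* By (4), $\hat s_t^2=\sum_sc_se_s^2$ with nonrandom $c_s\in[0,1/k]$ that sum to one, where $k=\min(t-1,b)$. This bounds the positive moments.

Given $\mathcal G_s$, $e_s$ is normal with variance at least $\underline v/2$. Iterated conditioning and concavity of the logarithm give, for $u>0$,

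$$Ee^{-u\hat s_t^2}\le\prod_s(1+u\underline vc_s)^{-1/2}\le(1+u\underline v/k)^{-k/2}.$$

Negative moments of $\hat s_t^2$ are thus at most those of $\underline v\chi_k^2/(2k)$. These are bounded, because the weights only use $k\ge g-1\to\infty$.

If $v_t\equiv1$, the $e_s$ are i.i.d. standard normal and $\|\hat s_t^2-1\|_p\le Ck^{-1/2}$. Now use $|1/\hat s_t-1|\le|\hat s_t^2-1|/\hat s_t$. ∎

### B.2 Calibration of the weights

Take $\Delta=0$ and $\delta=c/\sqrt T$ for fixed $c$, and write $\xi_t=w_t(X_t-\delta)$. We use a telescoping argument of the kind studied by Angelopoulos et al. (2025).

For $b+1<s\le T-b$, equation (4) reads $\hat s_s^2/\hat s_{s-1}^2=1+(w_s^2e_s^2-1)/b$. Taking logarithms and summing up to $t\le T-b$ gives

$$\sum_{b+1<s\le t}(w_s^2e_s^2-1)=b\log\frac{\hat s_t^2}{\hat s_{b+1}^2}+O\Big(\frac1b\sum_s(w_s^2e_s^2-1)^2\Big).$$

By Lemma 2 this is $O_p(b)=o_p(T)$. The first $b+1$ terms are also $O_p(b)$, and $\|e_s-(X_s-\delta)\|_p\le Cs^{-1/2}$. Hence $\sum_{s\le t}\xi_s^2=t+o_p(T)$. This holds uniformly in $t\le T-b$, because the partial sums are monotone.

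### B.3 Linearization

Consider the measure with density $\exp\sum_t(\delta X_t/v_t-\delta^2/(2v_t))$. Under it, each $Z_t$ computed at $\delta$ is standard normal by Theorem 1, and the inverse density has second moment at most $e^{c^2/\underline v}$. By Cauchy–Schwarz, all moments of $Z_t$ are bounded under the true law.

Fix $\epsilon\in(0,1)$ and put $t^*=\lfloor(1-\epsilon)T\rfloor$ and $\Pi_t=\prod_{s\le t}(1-a_s^2/2)$. By Lemma 1,

$$Z_1=\sum_{t\le t^*}\Pi_{t-1}\big(a_t+\varrho(Z_{t+1},a_t)\big)+\Pi_{t^*}Z_{t^*+1}.$$

We have $\max_{t\le t^*}|a_t|=o_p(1)$, and the remainders sum to $O_p(T^{-1/2})$. Section B.2 and summation by parts give $\Pi_{t-1}=\sqrt{r_t/T}+o_p(1)$ uniformly in $t\le t^*+1$.

The coefficients $\Pi_{t-1}/\sqrt{r_t}-T^{-1/2}$ are predictable and uniformly $o_p(T^{-1/2})$. Their sum against $\xi_t$ has vanishing drift and vanishing predictable variation, so it is $o_p(1)$. Both $\Pi_{t^*}Z_{t^*+1}$ and $T^{-1/2}\sum_{t>t^*}\xi_t$ are $O_p(\sqrt\epsilon)$. Letting $\epsilon\to0$ yields

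$$Z_{\rm rec}(\delta)=T^{-1/2}\sum_t\xi_t+o_p(1)=(\hat\theta-\delta)/\hat q_T+o_p(1). \tag{7}$$

### B.4 Length

Summing (4) gives

$$\sum_{b+1<s\le T-b}(e_s^2-\hat s_{s-1}^2)=b(\hat s^2_{T-b}-\hat s^2_{b+1})=o_p(T).$$

Hence $\sum_{t>g}w_t^{-2}=\sum_tv_t+o_p(T)$, and Jensen's inequality gives (6).

The right side of (7) is linear in $c$. Its intercept is tight, and its slope is tight and bounded away from zero. By monotonicity, (7) holds uniformly for bounded $c$, which gives the endpoints.

Finally, let $\tilde v_t$ follow recursion (4) with $v_t$ in place of $e_t^2$. Then $\|\hat s_t^2-\tilde v_t\|_2\le Cb^{-1/2}$ for $t>b$. The recursion also implies

$$\sum_{t>b+1}|\tilde v_{t-1}-v_t|\le Cb\Big(1+\sum_t|v_{t+1}-v_t|\Big).$$

Under the last hypothesis of the theorem this is $o_p(T)$. Lemma 2 and Cauchy–Schwarz then give $\sum_t|w_t-v_t^{-1/2}|=o_p(T)$. ∎

## Appendix C. Proof of Theorem 3(i)

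Write $z=z_{1-\alpha}$. For $d=o(T)$,

$$\beta_T(d)=\Phi(h-z)-(1+o(1))\,h\varphi(h-z)\,\frac d{2T}. \tag{8}$$

The size statement is Theorem 1. We show that the loss is at most $(1+o(1))\log T$ batches. Equality then follows from part (ii), because the power does not depend on $\sigma$.

### C.1 Setup

Take $\sigma=1$ and work under the null, where the $X_t$ are i.i.d. standard normal. Let $W=T^{-1/2}\sum_tX_t$. The tests $\{W>z\}$ and $\{Z_1>z\}$ have the same size, so the difference in their powers is

$$\mathcal L_T=E\Big[\big|e^{hW-h^2/2}-e^{hz-h^2/2}\big|\;\mathbb 1\{\text{the tests disagree}\}\Big]. \tag{9}$$

We need moments conditional on $W$. Let $\|U\|_p^*$ be the larger of $\|U\|_p$ and $\sup_{|u-z|\le1}E[|U|^p\mid W=u]^{1/p}$.

The variable $W$ is independent of $N$ and of the residuals $X_t-W/\sqrt T$. Suppose that, with these held fixed, $U$ is monotone in $W$ or a polynomial in $W$ of degree at most three. Then $\sup_{|u-z|\le1}|U(u)|^p\le C\int|U(u)|^p\varphi(u)\,du$, and so

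$$\|U\|_p^*\le C\|U\|_p. \tag{10}$$

The weights depend only on the residuals, so (10) applies to $X_t$, $w_t$ and $Z_t$.

Write $U=O^*(c)$ if, for every $p$, $\|U\|_p^*\le Cg^Cc$ for large $T$. Such orders multiply by Hölder's inequality. Any power of $g$ is $o(\sqrt{\log T})$. Lemma 2 gives $w_t-1=O^*(t^{-1/2})$ for all $t$.

Define $R_t=\sqrt{r_t}\,Z_t-\sum_{s\ge t}X_s$, so that $R_{T+1}=0$ and $R_1=\sqrt T(Z_1-W)$. With $q_t=w_t^2X_t^2-1$, Lemma 1 gives

$$R_t-R_{t+1}=(w_t-1)X_t-\frac{q_tZ_{t+1}}{2\sqrt{r_t}}+\rho_t, \tag{11}$$

where $\rho_t=\sqrt{r_t}\,\varrho(Z_{t+1},a_t)+O(r_t^{-3/2})Z_{t+1}$ and $\|\rho_t\|_p^*\le C/r_t$.

Let $T'=T-b$ and let $\bar X$ be the mean of the first $T'$ errors. Put $\mathcal R=\sigma(X_t-\bar X:t\le T')$. All weights are $\mathcal R$-measurable, and $\bar X$ is independent of $\mathcal R$. Given $W=u$, the law of $(\mathcal R,N,X_{T'+1},\dots,X_T)$ therefore has density

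$$J_u=\frac{\sqrt{T/T'}}{\varphi(u)}\;\varphi\Big(\sqrt{T/T'}\,\Big(u-T^{-1/2}\sum_{t>T'}X_t\Big)\Big) \tag{12}$$

with respect to its unconditional law. Uniformly in $|u-z|\le1$, $J_u$ is bounded and tends to one in $L^1$.

### C.2 The last $b$ batches

For $t>T'$ the weight is a single variable $w$ with $\|w-1\|_p\le Cb^{-1/2}$. Given $(\mathcal R,N,X_{t+1},\dots,X_T)$, the variable $Z_{t+1}$ is fixed and $X_t$ is standard normal.

By the second bound in Lemma 1, the conditional mean of (11) has $L^p$ norm at most $C\big((br_t)^{-1/2}+r_t^{-3/2}\big)$. These bounds sum to $O(1)$.

The centered increments form a martingale in reverse time. Each equals

$$-\frac{(X_t^2-1)Z_{t+1}}{2\sqrt{r_t}}$$

up to an error of $L^p$ norm at most $C(b^{-1/2}+r_t^{-1})$. Since $EZ_{t+1}^2=1$, the leading term has variance $1/(2r_t)$.

Let $B$ be the sum of the centered increments. Orthogonality and Burkholder's inequality give

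$$E[B\mid\mathcal R]=0,\qquad EB^2=\tfrac12\log b+O(1),\qquad\|B\|_p\le C\sqrt{\log T}.$$

Since (12) is bounded, $R_{T'+1}=B+O^*(1)$.

### C.3 The first $T-b$ batches

We sum the three terms of (11) over $t\le T'$. Here $r_t>b$, so $\sum\rho_t=O^*(1)$ and $R_t-R_{t+1}=O^*(t^{-1/2})$.

The sum $\sum(w_t-1)X_t$ is a martingale. For $g<t\le b$ we have $w_t^{-2}\sim\chi^2_{t-2}/(t-2)$, so $E(w_t-1)^2=1/(2t)+O(t^{-2})$. The other indices contribute $O(g)$ in total. The sum therefore has variance $\frac12\log T+O(g)$ and $L^p$ norm $O(\sqrt{\log T})$. It differs from the $\mathcal R$-measurable variable

$$A=\sum_{t\le T'}(w_t-1)(X_t-\bar X)$$

by $\bar X\sum(w_t-1)=O^*(1)$.

For the middle term, let $M_t=\sum_{s\le t}q_s/\sqrt{r_sr_{s+1}}$. Writing $q_s=(X_s^2-1)+(w_s^2-1)X_s^2$ and using (10) shows $M_t=O^*(T^{-1/2})$. Summation by parts gives

$$\sum_{t\le T'}\frac{q_tZ_{t+1}}{\sqrt{r_t}}=M_{T'}\sqrt b\,Z_{T'+1}+\sum_{t\le T'}M_{t-1}X_t+\sum_{t\le T'}M_{t-1}(R_t-R_{t+1}).$$

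The first and third terms are $O^*(1)$ by the bounds above. The second is a martingale and a cubic polynomial in $W$, so it is $O^*(1)$ by Burkholder's inequality and (10).

Put $Y=(A+B)/\sqrt{\log T}$. Since $E[AB]=0$, we have shown that for every $p$,

$$\big\|R_1/\sqrt{\log T}-Y\big\|_p^*\to0,\qquad EY^2\to1,\qquad\|Y\|_p^*\le C. \tag{13}$$

### C.4 The loss of power

If $|W-z|>1$, disagreement requires $|R_1|\ge\sqrt T$. By (13) and Cauchy–Schwarz, this region contributes $o(1/T)$ to (9).

Elsewhere substitute $W=z+\gamma x$ with $\gamma=\sqrt{\log T/T}$. The absolute difference in (9), multiplied by $\varphi(W)$, is at most $C\gamma|x|$. For bounded $x$ it equals $(1+o(1))h\varphi(h-z)\gamma|x|$.

Disagreement requires $-\operatorname{sign}(x)R_1/\sqrt{\log T}\ge|x|$. By (13), its conditional probability is at most $Cx^{-4}$. By (12) and (13), it is also at most

$$P\big(-\operatorname{sign}(x)Y\ge|x|-\epsilon\big)+o(1)$$

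for every $\epsilon>0$, uniformly in $x$. We integrate, using the first bound for large $|x|$, and let $\epsilon\to0$. This gives

$$\mathcal L_T\le h\varphi(h-z)\,\gamma^2\big(\tfrac12EY^2+o(1)\big)=(1+o(1))\,h\varphi(h-z)\frac{\log T}{2T},$$

locally uniformly in $h$. Comparison with (8) completes the proof. ∎

## Appendix D. Proof of Theorem 3(ii)

### D.1 A least favorable variance rule

In this appendix write $X_t=\hat\Delta_t$, $\mu=h/\sqrt T$ and $\lambda=e^{hz-h^2/2}$. Let $P_1$ be the joint law under which $\sigma$ is uniform on $I$ and the data follow $P_{h,\sigma}$. Define a null experiment $Q$ in three steps.

1. For $t\le b$, draw $\sigma_t$ afresh from the $P_1$-posterior of $\sigma$ given $X_1,\dots,X_{t-1}$. Then draw $X_t\sim\mathcal N(0,\sigma_t^2)$.
2. After batch $b$, draw $\sigma$ from the $P_1$-posterior given $X_1,\dots,X_b$.
3. For $t>b$, draw $X_t\sim\mathcal N(0,\sigma^2/(1-2u_t))$, with $u_t$ the predictable variable defined in D.3.

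The $u_t$ tend to zero uniformly, so $Q$ satisfies Assumption 2 with $\Delta=0$ for large $T$.

Let $\lambda L_t$ be the likelihood ratio of $P_1$ to $Q$, computed from $(X_1,\dots,X_t)$ for $t\le b$ and from $(\sigma,X_1,\dots,X_t)$ for $t\ge b$. The two definitions agree at $t=b$ by step 2. The average power is

$$\lambda E_Q[\phi_TL_T]\le\lambda\alpha+\lambda E_Q(L_T-1)_+.$$

For $s=\mu\sqrt r$, define

$$V_r(l,m)=E\big(le^{sN-s^2/2}-m\big)_+,\qquad y_r(l)=\frac{\log l-s^2/2}{s},$$

and write $V_r(l)=V_r(l,1)$. Direct differentiation gives

$$\partial_mV_r=-\Phi(y_r(l/m)),\qquad l^2\partial_l^2V_r=m^2\partial_m^2V_r=\frac ms\,\varphi(y_r(l/m)). \tag{14}$$

We have $L_0=1/\lambda$, $y_T(L_0)=-z$ and $\lambda\alpha+\lambda V_T(L_0)=\Phi(h-z)$. Telescoping yields

$$\Phi(h-z)-\text{average power}\ \ge\ \lambda\sum_{t=1}^T\Gamma_t,\qquad\Gamma_t=E_Q\big[V_{r_t}(L_{t-1})-V_{r_t-1}(L_t)\big]. \tag{15}$$

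### D.2 The early loss

For $t\le b$, put $\ell_t^*=\exp(\mu X_t/\sigma_t-\mu^2/2)$. Step 1 implies

$$\ell_t:=L_t/L_{t-1}=E_Q[\ell_t^*\mid X_1,\dots,X_t].$$

The variable $X_t/\sigma_t$ is standard normal and independent of the past. Hence $V_{r_t}(L_{t-1})$ is the conditional mean of $V_{r_t-1}(L_{t-1}\ell_t^*)$ given the past. Expand the latter around $L_{t-1}\ell_t$. The linear term has mean zero, so

$$\Gamma_t=\tfrac12E_Q\big[L_{t-1}^2V_{r_t-1}''(\tilde l)\,(\ell_t^*-\ell_t)^2\big]\ge0, \tag{16}$$

with $\tilde l$ between $L_{t-1}\ell_t$ and $L_{t-1}\ell_t^*$.

Consider any sequence $t\to\infty$ with $t\le b$. Since $E_Q(\lambda L_t)^2\le e^{t\mu^2}\to1$, both $L_{t-1}$ and $\tilde l$ tend to $1/\lambda$ in probability. By (14), the factor $L_{t-1}^2V''_{r_t-1}(\tilde l)$ tends to $\varphi(z)/h$. The same moment bound shows that the laws of $(X_1,\dots,X_t)$ under $Q$ and $P_1$ merge in total variation.

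Let $\kappa=1/\sigma_t$ and $\hat\kappa^2=t/\sum_{s\le t}X_s^2$. Given $X_1,\dots,X_t$, the $Q$-density of $\kappa$ is proportional to

$$\kappa^{t-2}\exp\Big(-\frac{t\kappa^2}{2\hat\kappa^2}+\mu\kappa\sum_{s<t}X_s\Big)\,\mathbb 1\{1/\kappa\in I\}.$$

Under $P_1$, and hence under $Q$, we have $\mu\sum_{s<t}X_s=o_p(1)$. Likewise, with probability tending to one, $1/\hat\kappa$ lies in $I$ at distance at least $t^{-1/4}$ from its endpoints. Without the linear term and the indicator, $t\kappa^2/\hat\kappa^2$ would be $\chi_{t-1}^2$. Thus $\nu=\sqrt{2t}\,(\kappa/\hat\kappa-1)$ is asymptotically standard normal conditionally on the data.

Expanding $\ell_t^*$ around $\kappa=\hat\kappa$ gives

$$\sqrt{2t}\,(\ell_t^*-\ell_t)/\mu=\hat\kappa X_t\,\nu+c_t+o_p(1),$$

where $c_t$ is a function of $X_1,\dots,X_t$ and $\hat\kappa X_t$ is asymptotically standard normal.

Shifting a centered normal variable cannot reduce the mean of its truncated square. For each $K$, the square of the left side, truncated at $K$, therefore has mean at least $E\min(K,N_1^2N_2^2)-o(1)$, where $N_1,N_2$ are independent standard normals. We insert this into (16) and let $K\to\infty$. Since the sequence was arbitrary, $\Gamma_t\ge(1-o(1))\mu^2\varphi(z)/(4ht)$ uniformly over $\log T\le t\le b$. Hence

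$$\sum_{t\le b}\Gamma_t\ge(1-o(1))\,\frac{\mu^2\varphi(z)}{4h}\log T. \tag{17}$$

### D.3 The late loss

For $t>b$, write $r=r_t$, $y_t=y_r(L_{t-1})$ and $\zeta_t=X_t/\sigma$. Fix $K>1$ and set

$$u_t=-\frac{\mu y_t}{2\sqrt r}\quad\text{if }\log^5T\le r\le b\text{ and }K^{-1}\le|y_t|\le K,$$

and $u_t=0$ otherwise. This rule raises the variance when the evidence is just short of rejection and lowers it when the evidence is just beyond.

The conditional density of $\zeta_t$ relative to $\mathcal N(0,1)$ is $m_t=\sqrt{1-2u_t}\,e^{u_t\zeta_t^2}$, and $L_t=L_{t-1}e^{\mu\zeta_t-\mu^2/2}/m_t$. Let $E^0$ integrate over a standard normal $\zeta_t$. By homogeneity of $V$, the conditional $Q$-mean of $V_{r-1}(L_t)$ is

$$E^0V_{r-1}\big(L_{t-1}e^{\mu\zeta_t-\mu^2/2},\,m_t\big).$$

If $u_t=0$, this equals $V_r(L_{t-1})$. Otherwise, put $y'=(\sqrt r\,y_t+\zeta_t)/\sqrt{r-1}$ and $s=\mu\sqrt{r-1}$. By (14) and Taylor's theorem in $m$, it equals

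$$V_r(L_{t-1})-E^0[(m_t-1)\Phi(y')]+E^0\Big[\frac{(m_t-1)^2\,\varphi(y'-s^{-1}\log\tilde m)}{2\tilde ms}\Big], \tag{18}$$

with $\tilde m$ between $1$ and $m_t$. The first expectation is explicit:

$$\Phi\Big(\frac{\sqrt r\,y_t}{\sqrt{r-1+(1-2u_t)^{-1}}}\Big)-\Phi(y_t)=-(1+o(1))\frac{u_ty_t\varphi(y_t)}r.$$

In the second, $(m_t-1)/u_t\to\zeta_t^2-1$, $y'-y_t\to0$ and $s^{-1}\log\tilde m\to0$. Moreover, $(m_t-1)^2/(u_t^2\tilde m)\le Ce^{\zeta_t^2/4}$. By dominated convergence, the second expectation is $(1+o(1))u_t^2\varphi(y_t)/(\mu\sqrt r)$.

Both approximations are uniform over the region where $u_t\ne0$. Substituting $u_t$ into (18) gives, for $\log^5T\le r\le b$,

$$\Gamma_t=(1+o(1))\,\frac{\mu}{4r^{3/2}}\,E_Qf(y_t),\qquad f(y)=y^2\varphi(y)\,\mathbb 1\{K^{-1}\le|y|\le K\}. \tag{19}$$

For all other $t>b$, $\Gamma_t=0$.

### D.4 Time spent near the critical value

Let $Q^0$ agree with $Q$ in steps 1 and 2 but make the later $\zeta_t$ i.i.d. standard normal. Keep $L_t$ and $u_t$ as the same functions of the data. Up to batch $t-1$, the density of $Q$ relative to $Q^0$ is $e^U$, where $U=\sum_{b<j<t}\log m_j$.

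We have $\log m_j=u_j(\zeta_j^2-1)+O(u_j^2)$, $\max_j|u_j|/\mu\to0$ and $\sum_ju_j^2/\mu^2\le K^2\log T$. Hence $E_{Q^0}e^{\pm U/\mu}\le T^C$, and for large $T$,

$$Q^0(|U|>\mu\log^2T)\le T^{-2}.$$

Outside this event $e^U=1+o(1)$. Since $r\ge\log^5T$, we also have $y_t=y_t^0+o(1)$ there, where

$$\mu\sqrt r\,y_t^0=\log L_b+\mu\sum_{b<j<t}\zeta_j-\mu^2(T-b)/2.$$

Under $Q^0$ and given $L_b$, the right side is normal with mean $-hz+o_p(1)$ and variance $h^2+o(1)$. Its density near zero is $\varphi(z)/h+o_p(1)$. As $\mu\sqrt r\to0$ and $f\ge0$,

$$E_Qf(y_t)\ge(1-o(1))\,\mu\sqrt r\,\frac{\varphi(z)}h\int f,$$

uniformly over the range in (19). Summing over $r$ gives

$$\sum_{t>b}\Gamma_t\ge(1-o(1))\,\frac{\mu^2\varphi(z)}{4h}\,\log T\int f. \tag{20}$$

Insert (17) and (20) into (15) and let $K\to\infty$, so that $\int f\to1$. Since $\lambda\varphi(z)=\varphi(h-z)$ and $\mu^2=h^2/T$, the average power is at most

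$$\Phi(h-z)-(1-o(1))\,h\varphi(h-z)\,\frac{\log T}{2T}.$$

By (8), this is $\beta_T((1-o(1))\log T)$. ∎
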